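# Sharp Error Bounds for State and Disturbance Estimation without the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ultimate bound of a stable linear time-invariant system is usually estimated from a Lyapunov equation $F^\top P+PF=-2Q$. One takes the radius $\sigma_{\max}(P)/\sigma_{\min}(Q)$, per unit of disturbance, and multiplies it by the square root of the condition number of $P$. A bound stated by Hu, Camacho and Xie for the extended state observer omits this multiplier. This work determines what the omission costs. With $N$ states and $q$ disturbance channels, the best multiplier that is independent of the system is exactly $1$ if $\mu=\min\{q,N-1\}\le2$, and exactly $\mu/(2\sqrt{\mu-1})$ otherwise. Consequently, the observer bound is asymptotically valid for plants of any order with one or two measured outputs. With $l\ge3$ outputs it can fail, and its worst-case factor is exactly $l/(2\sqrt{l-1})$. The condition number is also removed from the transient after one Lyapunov time constant, and from the ultimate bound under norm-bounded nonlinear perturbations within the Patel–Toda margin. These two extensions are optimal up to absolute constants.

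**Keywords:** Linear systems, state and disturbance estimation, extended state observer, ultimate bound, peak-to-peak gain, Lyapunov equation

## 1. Introduction

A controller that compensates an estimated disturbance is only as accurate as its estimator. Designs based on the extended state observer (ESO) of Han (1995) therefore come with a bound on the estimation error, usually obtained from a quadratic Lyapunov function. The Lyapunov matrices of fast observers are badly conditioned, and the bounds suffer accordingly. It is thus of interest to know whether the condition number belongs in them.

The standard argument can be found in Khalil (2002). Let $\dot z=Fz+d$ with $\|d\|\le1$, and let $F^\top P+PF=-2Q$ with $P,Q\succ0$. The function $z^\top Pz$ decreases outside the ball of radius
$$\tau:=\sigma_{\max}(P)/\sigma_{\min}(Q).$$
This does not make the ball invariant. The argument only confines $z$ to a level set containing the ball, which gives the ultimate bound $\sqrt{\kappa(P)}\,\tau$, where $\kappa(P)$ is the condition number. The reciprocal $1/\tau$ is the robustness margin of Patel and Toda (1980).

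Hu, Camacho and Xie (2018) developed an ESO-based output feedback design for general multivariable systems. Their Lemma 1 bounds the estimation error by $\tau$ times the disturbance level, with no factor $\sqrt{\kappa(P)}$, and their tracking bound builds on it. The standard argument does not prove this lemma. It does not disprove it either, since a trajectory of a time-invariant system need not be able to reach the far end of a level set.

Bounds without the condition number can be obtained from Hankel singular values (Boyd and Doyle, 1987; Glover, Curtain and Partington, 1988). In the present setting they replace $\sqrt{\kappa(P)}$ by the state dimension $N$. Invariant ellipsoids give another family of bounds (Abedor, Nagpal and Poolla, 1996; Peregudin and Furtat, 2023). These come from a shifted equation of the dual type, which has to be solved for the system at hand.

Decay estimates based on the Lyapunov solution go back to Datko (1970); see Pazy (1983), and Veselić (2003) for explicit versions. Helffer and Sjöstrand (2010) obtained decay from a resolvent bound together with an a priori bound on the semigroup. A recent preprint (arXiv:2612.44172) compares the smallest $\sqrt{\kappa(P)}$ with the transient peak $\sup_t\|e^{Ft}\|$.

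To our knowledge, none of these studies determines how far the ultimate bound can lie outside the ball of radius $\tau$. This work gives the exact answer in terms of the function
$$\varphi(\mu):=\begin{cases}1,&0\le\mu\le2,\\[2pt] \dfrac{\mu}{2\sqrt{\mu-1}},&\mu\ge2.\end{cases}\tag{1}$$
It is nondecreasing and grows like $\sqrt\mu/2$. Firstly, for time-invariant systems with $N$ states and $q$ disturbance channels, the best multiplier is $\varphi(\min\{q,N-1\})$. In particular, the ball is a correct ultimate bound in dimensions up to three, and can fail from dimension four. Secondly, for an ESO with $l$ measured outputs, the best multiplier is $\varphi(l)$. Thirdly, bounds of the optimal order are derived for the transient on $t\ge\tau$, and for state-dependent perturbations within the Patel–Toda margin. These upper bounds all follow from one inequality between the Lyapunov solution and the solution of a dual Riccati equation.

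*Notation.* Matrices and vectors are real, except for the eigenvectors in Appendix A. $\|\cdot\|$ is the Euclidean or induced 2-norm, and $\|\cdot\|_F$ is the Frobenius norm. $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values, and $\kappa$ is their ratio $\sigma_{\max}/\sigma_{\min}$. The symbols $\preceq$ and $\succ$ refer to the semidefinite order on symmetric matrices. Disturbances are measurable, and differential equations hold almost everywhere.

## 2. Problem formulation

Following Hu et al. (2018), consider the model
$$\dot x=Ax+B\hat u+\Gamma w,\qquad y=Cx+D\hat u+\Pi v,$$
where $x\in\mathbb R^n$ and $y\in\mathbb R^l$. The signals $w\in\mathbb R^k$ and $v$ collect the model mismatches, and $w$ is locally absolutely continuous. An ESO with gain $L$ estimates $x$ and $w$ jointly. Its error $\delta=(x-\hat x,\;w-\hat w)$ satisfies
$$\dot\delta=\tilde A\delta+E\dot w-L\Pi v,\qquad \tilde A=\begin{bmatrix}A&\Gamma\\0&0\end{bmatrix}-L\,[\,C\ \ 0\,],\qquad E=\begin{bmatrix}0\\I_k\end{bmatrix}.\tag{2}$$
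Suppose that $\tilde A$ is Hurwitz, $\|\dot w\|\le c_{\dot w}$ and $\|v\|\le c_v$. Let $\tau$ be computed from a Lyapunov equation for $\tilde A$. The bound in question is
$$\limsup_{t\to\infty}\|\delta(t)\|\le\tau\,(c_{\dot w}+c_v\|L\Pi\|).\tag{3}$$
The original statement asserts the inequality after a finite time. We study the weaker form (3), because without disturbances the error vanishes only asymptotically.

More generally, consider
$$\dot z=Fz+Gd,\qquad F^\top P+PF=-2Q,\qquad P,Q\succ0,\tag{4}$$
where $z\in\mathbb R^N$, $d\in\mathbb R^q$ and $G\ne0$. Let $\gamma(F,G)$ be the supremum of $\limsup_{t\to\infty}\|z(t)\|$ over all inputs with $\|d\|\le1$. It is the peak-to-peak gain
$$\gamma(F,G)=\max_{\|a\|=1}\int_0^\infty\|G^\top e^{F^\top t}a\|\,dt.\tag{5}$$
Indeed, by variation of constants, the right side bounds the zero-state response at all times. Conversely, take consecutive intervals of increasing length with endpoints $t_j\to\infty$. On the interval ending at $t_j$, align $d(t)$ with $G^\top e^{F^\top(t_j-t)}a$. Then $a^\top z(t_j)$ tends to the integral in (5).

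The problem is to find the largest possible value of $\gamma(F,G)/(\tau\|G\|)$.

Replacing $(F,G,P,t)$ by $(\tau F,\ G/\|G\|,\ P/\|P\|,\ t/\tau)$ divides $\gamma$ by $\tau\|G\|$. It leads to the *normalized* conditions
$$0\prec P\preceq I,\qquad F^\top P+PF\preceq-2I,\qquad\|G\|=1.\tag{6}$$
Under (6), let $z=e^{Ft}b$ with $\|b\|=1$, and let $0\le\alpha<2$. The derivative of $e^{\alpha t}z^\top Pz$ is at most $-(2-\alpha)e^{\alpha t}\|z\|^2$, so
$$\int_0^\infty e^{\alpha t}\|e^{Ft}b\|^2dt\le\frac1{2-\alpha}.\tag{7}$$
Applying (7) with $\alpha=1$ to each column of $G$, and then the Cauchy–Schwarz inequality, gives the elementary bound $\gamma\le\sqrt q$. The exact constant requires a finer estimate for $F^\top$, which is derived next.

## 3. Estimation error bounds

The main inequality is presented first, followed by the sharp ultimate bound and its consequences for the ESO.

### 3.1. The dual equation

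**Lemma 1** (Bound on the dual solution). *Let $F$ and $P$ satisfy (6). Let $0\preceq\Sigma\preceq I$, $\lambda\ge1/2$, $\theta\ge0$ and $\theta\lambda^2<1$. Define*
$$\alpha=2-\theta\lambda-\frac1\lambda,\qquad\Lambda=\max\Big\{\lambda,\ \tfrac12\min\{\operatorname{tr}\Sigma,\,N-1\}\Big\}.$$
*Then the equation*
$$\mathcal R(Y):=FY+YF^\top+\alpha Y+\theta Y^2+\Sigma=0\tag{8}$$
*has a solution with $0\preceq Y\preceq\Lambda I$.*

*Proof.* Put $S=P^{-1}\succeq I$.

*Step 1: a solution below $\lambda S$.* By (6), $FS+SF^\top\preceq-2S^2$. Also $\Sigma\preceq S$ and $\alpha\lambda+1=2\lambda-\theta\lambda^2>0$. Hence
$$\mathcal R(\lambda S)\preceq-(2\lambda-\theta\lambda^2)(S^2-S)\preceq0.$$
Let $\dot Y=\mathcal R(Y)$ with $Y(0)=0$, and put $\bar Y=\lambda S-Y$. Then
$$\ddot Y=A_1\dot Y+\dot YA_1^\top,\qquad\dot{\bar Y}=A_2\bar Y+\bar YA_2^\top-\mathcal R(\lambda S),$$
where $A_1=F+\frac\alpha2I+\theta Y$ and $A_2=F+\frac\alpha2I+\frac\theta2(Y+\lambda S)$. Since $\dot Y(0)\succeq0$ and $\bar Y(0)\succeq0$, variation of constants shows that $\dot Y$ and $\bar Y$ stay positive semidefinite. Thus $Y(t)$ exists for all $t\ge0$ and increases to a limit. The limit, again denoted by $Y$, solves (8) and satisfies $0\preceq Y\preceq\lambda S$.

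*Step 2: diagonal entries.* Define
$$X=P^{1/2}YP^{1/2},\qquad\tilde F=P^{1/2}FP^{-1/2},\qquad W=P^{1/2}\Sigma P^{1/2},\qquad R=S-I.$$
Then $0\preceq X\preceq\lambda I$, $0\preceq W\preceq P$, $R\succeq0$ and $\tilde F+\tilde F^\top\preceq-2S$. Equation (8) becomes
$$\tilde FX+X\tilde F^\top+\alpha X+\theta XSX+W=0.$$
Let $u_1,\dots,u_N$ be orthonormal eigenvectors of $X$, with eigenvalues $s_i\in[0,\lambda]$. Put $r_i=u_i^\top Ru_i$ and $g_i=u_i^\top Wu_i$. Evaluating the equation at $u_i$, and using $u_i^\top\tilde Fu_i\le-(1+r_i)$, gives
$$r_is_i(2-\theta s_i)\le g_i-h_i,\qquad h_i:=s_i(2-\alpha-\theta s_i).\tag{9}$$
By the definition of $\alpha$,
$$h_i\ge s_i/\lambda,\qquad1-h_i=(1-s_i/\lambda)(1-\theta\lambda s_i).$$
Let $p=\sigma_{\min}(P)$. Since $1-t\ge p(1/t-1)$ for $t\in[p,1]$, we have $I-W\succeq I-P\succeq pR$. Therefore $1-g_i\ge pr_i$. Writing $g_i-h_i=g_i(1-h_i)-h_i(1-g_i)$ in (9), we obtain
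$$r_is_i\,(2+p/\lambda-\theta s_i)\le g_i\,(1-s_i/\lambda)(1-\theta\lambda s_i).$$
Because $2\lambda+p\ge1$,
$$2+p/\lambda-\theta s_i\ge(2+p/\lambda)(1-\theta\lambda s_i).$$
The factor $1-\theta\lambda s_i$ is positive and can be cancelled. This gives $(2+p/\lambda)r_is_i\le g_i(1-s_i/\lambda)$. The inequality persists when $\lambda$ is increased to $\Lambda$, so
$$(2\Lambda+p)\,r_is_i\le g_i(\Lambda-s_i).\tag{10}$$

*Step 3: the full matrix.* We have $\sum_ig_i=\operatorname{tr}W\le\operatorname{tr}\Sigma$, and also $\operatorname{tr}W\le\operatorname{tr}P\le N-1+p$. Hence $\sum_ig_i\le2\Lambda+p$. Since $R\succeq0$, its entries satisfy $|u_i^\top Ru_j|\le\sqrt{r_ir_j}$. For any $\xi=\sum_i\xi_iu_i$, (10) and the Cauchy–Schwarz inequality now give
$$\xi^\top X^{1/2}RX^{1/2}\xi\le\Big(\sum_i\sqrt{r_is_i}\,|\xi_i|\Big)^2\le\frac{\sum_ig_i}{2\Lambda+p}\sum_i(\Lambda-s_i)\xi_i^2\le\xi^\top(\Lambda I-X)\xi.$$
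Thus $X^{1/2}SX^{1/2}\preceq\Lambda I$. This matrix has the same eigenvalues as $S^{1/2}XS^{1/2}=Y$, which completes the proof. ∎

When $\theta=0$, the derivative of $e^{\alpha t}e^{Ft}Ye^{F^\top t}$ equals $-e^{\alpha t}e^{Ft}\Sigma e^{F^\top t}$. Integrating gives
$$\int_0^\infty e^{\alpha t}e^{Ft}\Sigma e^{F^\top t}dt\preceq\Lambda I,\qquad\alpha=2-1/\lambda.\tag{11}$$
In particular, (7) remains true with $F^\top$ in place of $F$ whenever $0\le\alpha<2$ and $(2-\alpha)(N-1)\le2$, however badly $P$ is conditioned.

### 3.2. The sharp ultimate bound

The lower bounds use a rapidly rotating subsystem, followed by a fast state that copies one of its components. Let $J\in\mathbb R^{q\times q}$ be block diagonal with blocks $\left[\begin{smallmatrix}0&j\\-j&0\end{smallmatrix}\right]$, $j=1,\dots,\lfloor q/2\rfloor$, and one further zero entry if $q$ is odd. Put
$$a_0=q^{-1/2}(1,\dots,1)^\top,\qquad F_0=-I+\omega J,\qquad\omega>0.$$

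**Lemma 2** (Extremal systems). *Let $\rho,\varepsilon\ge0$, and let $T\in\mathbb R^{r\times q}$ satisfy $\|T\|^2=\rho$ and $T^\top T\preceq\rho a_0a_0^\top+\varepsilon^2I$. Fix $H\in\mathbb R^{q\times r}$ and an $r\times r$ matrix $\Theta\succ0$. For $M>0$, let $F_M$ be the matrix, in the coordinates $z=(z_1,z_2)\in\mathbb R^r\times\mathbb R^q$, of the system*
$$\eta=z_1-Tz_2,\qquad\dot\eta=-M\Theta\eta,\qquad\dot z_2=F_0z_2+H\eta.\tag{12}$$
*Then $F_M$ is Hurwitz. Let $G_0=[\,0\ \ I_q\,]^\top$, and let $\tau_M$ correspond to $Q=I$. As $M\to\infty$:*

1. *$\tau_M$ tends to a limit $\tau_\infty$ with $1\le\tau_\infty\le1+\rho/q+\varepsilon^2+2\rho/\omega$;*
2. *$\liminf\gamma(F_M,G_0)\ge\sqrt{1+\rho}$;*
3. *$\|e^{F_Mt}\|\to\sqrt{1+\rho}\,e^{-t}$, uniformly on compact subsets of $(0,\infty)$.*

The proof is given in Appendix A.

**Theorem 1** (Sharp ultimate bound). *For the system (4), let*
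$$\mu=\min\{\|G\|_F^2/\|G\|^2,\ N-1\}.\tag{13}$$
*Then*
$$\gamma(F,G)\le\varphi(\mu)\,\tau\,\|G\|.\tag{14}$$
*For all integers $N,q\ge1$, the supremum of $\gamma(F,G)/(\tau\|G\|)$ over the systems (4) with $N$ states and $q$ inputs equals $\varphi(\min\{q,N-1\})$.*

*Proof.* Assume (6). Apply (11) with $\Sigma=GG^\top$ and $\lambda=\max\{1,\mu/2\}$, so that $\Lambda=\lambda$ and $\alpha=2-1/\lambda>0$. For any unit vector $a$,
$$\Big(\int_0^\infty\|G^\top e^{F^\top t}a\|\,dt\Big)^2\le\int_0^\infty e^{-\alpha t}dt\int_0^\infty e^{\alpha t}\|G^\top e^{F^\top t}a\|^2dt\le\frac\lambda\alpha=\frac{\lambda^2}{2\lambda-1}=\varphi(\mu)^2.$$
With (5), this proves (14). Since $\|G\|_F^2/\|G\|^2\le\operatorname{rank}G\le q$, the supremum is at most the stated value.

If $\min\{q,N-1\}\le2$, the choice $F=-I$, $P=Q=I$ attains the value $1$. Next let $q\ge3$ and $N=q+1$. In Lemma 2, take $r=1$, $T=\sqrt\rho\,a_0^\top$, $\varepsilon=0$, $H=0$ and $\Theta=1$. Letting $M\to\infty$ and then $\omega\to\infty$ shows that the supremum is at least
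$$\frac{\sqrt{1+\rho}}{1+\rho/q}.\tag{15}$$
For $\rho=q-2$, this equals $\varphi(q)$. The remaining cases follow by adding zero columns to $G$, or by adding decoupled states $\dot z_i=-z_i$. Neither operation changes $\gamma$, $\|G\|$ or the limit $\tau_\infty\ge1$. ∎

Expression (15) explains the threshold. The fast state magnifies one direction, which raises the squared peak gain by $\rho$. The Lyapunov matrix integrates over time, so it sees this direction averaged over $q$ rotating modes and rises only by $\rho/q$. To first order the two effects on the ratio are $\rho/2$ and $-\rho/q$, and the first prevails exactly when $q>2$.

### 3.3. State and disturbance estimators

The matrix $\tilde A$ in (2) has a special structure, which might be expected to lower the constant. The next theorem shows that it does not.

**Theorem 2** (Sharp bound for the ESO). *In (2), let $\tilde A$ be Hurwitz, $\|\dot w\|\le c_{\dot w}$ and $\|v\|\le c_v$. If there are $l$ measured outputs, then*
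$$\limsup_{t\to\infty}\|\delta(t)\|\le\varphi(l)\,\tau\,(c_{\dot w}+c_v\|L\Pi\|).\tag{16}$$
*For every $l\ge1$, the factor $\varphi(l)$ is the smallest possible. This remains so when only the gain $L$ varies, $Q=I$, and the model is the noise-free system*
$$\dot x=\hat u+w,\qquad y=x\in\mathbb R^l.\tag{17}$$
*Hence (3) holds for all stable ESOs with $l$ outputs if and only if $l\le2$.*

*Proof.* The last $k$ rows of $\tilde A$ are combinations of the $l$ rows of $[\,C\ \ 0\,]$. Since $\tilde A$ is invertible, $k\le l$. Thus both $E$ and $L\Pi$ have rank at most $l$. Applying Theorem 1 to the two inputs separately and adding the responses gives (16).

For sharpness, take $r=q=l$ and $0<\varepsilon\le\sqrt\rho$. Define
$$T=\varepsilon I+(\sqrt\rho-\varepsilon)a_0a_0^\top,\qquad L_1=(MI-TF_0)T^{-1},\qquad L_2=-F_0T^{-1},\tag{18}$$
and
$$F_M=\begin{bmatrix}-L_1&MI\\-L_2&0\end{bmatrix}.$$
The matrix $T$ is positive definite and satisfies the conditions of Lemma 2. Along $\dot z=F_Mz$, with $\eta=z_1-Tz_2$,
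$$\dot z_2=F_0T^{-1}z_1=F_0z_2+F_0T^{-1}\eta,\qquad\dot\eta=-MT^{-1}z_1+Mz_2=-MT^{-1}\eta.$$
This is (12) with $\Theta=T^{-1}$ and $H=F_0T^{-1}$.

The matrix $F_M/M$ is the error matrix $\tilde A$ of the model (17) for the gain $L=M^{-1}[\,L_1^\top\ \ L_2^\top\,]^\top$, and $E=G_0$. Dividing $F_M$ by $M$ multiplies both $\gamma$ and $\tau$ by $M$, so their ratio is unchanged. Any input with $\|d\|\le1$ is the derivative of an admissible disturbance $w$ with $c_{\dot w}=1$.

Letting $M\to\infty$, $\omega\to\infty$ and $\varepsilon\to0$, in this order, gives the lower bound (15) with $q=l$. Take $\rho=l-2$ if $l\ge3$, and let $\rho\to0$ if $l\le2$. ∎

The two examples in Hu et al. (2018) have one and two outputs, respectively. The constant in (3) is therefore correct for both of their observers.

### 3.4. The transient

The usual estimate $\|e^{Ft}\|\le\sqrt{\kappa(P)}\,e^{-t/\tau}$ also contains the condition number. It can be removed after one time constant.

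**Theorem 3** (Transient bound). *For the system (4) and every $s\ge1$,*
$$\|e^{Fs\tau}\|\le\frac e2\,\max\Big\{1,\sqrt{\frac{N-1}s}\Big\}\,e^{-s}.\tag{19}$$
*For every $N\ge1$ and $s\ge1$, the right side is less than $3.2$ times the supremum of the left side over systems with $N$ states.*

*Proof.* Assume (6), so that time is measured in units of $\tau$. Take $\Sigma=I$ and $\lambda=s/2$ in (11). Then $\alpha=2-2/s\in[0,2)$ and $\Lambda=\max\{s,N-1\}/2$. As in the classical argument for Datko's theorem, write, for unit vectors $a$ and $b$,
$$s\,e^{\alpha s/2}\,a^\top e^{Fs}b=\int_0^s\big(e^{\alpha(s-t)/2}e^{F^\top(s-t)}a\big)^\top\big(e^{\alpha t/2}e^{Ft}b\big)\,dt.$$
By (7), (11) and the Cauchy–Schwarz inequality, the right side is at most $\sqrt{\Lambda\lambda}$. Since $\alpha s/2=s-1$, (19) follows.

The choice $F=-I$ shows that the supremum is at least $e^{-s}$. For $N\ge2$, use the systems from the proof of Theorem 1 with $q=N-1$ and $\rho=q/(2s)$. By parts 1 and 3 of Lemma 2, the supremum is at least
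$$\sqrt{1+\rho}\;e^{-s(1+\rho/q)}\ge\sqrt{\frac{N-1}{2es}}\;e^{-s}.$$
The ratio of the upper and lower bounds is thus at most $(e/2)\sqrt{2e}<3.2$. ∎

Together, (5), Theorem 1 and Theorem 3 give a finite-time version of (16). For $t\ge\tau$,
$$\|\delta(t)\|\le\varphi(l)\,\tau\,(c_{\dot w}+c_v\|L\Pi\|)+\frac e2\max\Big\{1,\sqrt{\frac{(n+k-1)\tau}t}\Big\}e^{-t/\tau}\|\delta(0)\|.$$

## 4. Closed-loop stability

Let $x_r$ be the reference state and $e=x_r-x$ the tracking error. Let the desired error dynamics be $\dot e=Ke$, where $K$ is Hurwitz with Lyapunov ratio $\tau_K$. The controller of Hu et al. (2018) is
$$\hat u=B^\dagger\big(\dot x_r-\Gamma\hat w-A\hat x-K(x_r-\hat x)\big),$$
where $B^\dagger$ is the pseudoinverse. It is *unbiased* if the vector in parentheses always lies in the range of $B$.

**Corollary 1** (Tracking error). *If the controller is unbiased and the assumptions of Theorem 2 hold, then*
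$$\limsup_{t\to\infty}\|e(t)\|\le\varphi(n-1)\,\varphi(l)\,\tau_K\,\tau\,\big\|[\,A-K\ \ \Gamma\,]\big\|\,(c_{\dot w}+c_v\|L\Pi\|).$$

*Proof.* Substituting the control into the model gives $\dot e=Ke-[\,A-K\ \ \Gamma\,]\delta$. Apply Theorem 1 to this system from an arbitrarily late initial time, and use (16). ∎

A lumped disturbance generally depends on the state, so it may not have a constant bound known in advance. The next theorem allows this dependence throughout the Patel–Toda margin.

**Theorem 4** (State-dependent perturbations). *Let $z$ be a solution of (4) on $[0,\infty)$ along which $\|d(t)\|\le c+\ell\|z(t)\|$, where $c,\ell\ge0$. Suppose that $\beta:=\ell\tau\|G\|<1$. With $\mu$ as in (13),*
$$\limsup_{t\to\infty}\|z(t)\|\le\max\big\{1,\sqrt{\mu/2}\big\}\,\frac{\tau\|G\|\,c}{1-\beta}.\tag{20}$$

*Proof.* After normalization, (6) holds and $\|d\|\le c'+\beta\|z\|$, where $c'=\tau\|G\|c$. By convexity,
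$$\|d\|^2\le\frac{c'^2}{1-\beta}+\beta\|z\|^2.$$
For $0<\epsilon<1$, apply Lemma 1 with
$$\lambda=1,\qquad\theta=\beta,\qquad\Sigma=GG^\top+\epsilon(I-GG^\top).$$
Then $\alpha=1-\beta$ and $\Sigma\succeq GG^\top$. Since $\Sigma\succ0$, equation (8) shows that $Y$ has no null vector. Put $U=z^\top Y^{-1}z$ and $\chi=Y^{-1}z$. By (8),
$$\dot U=-\alpha U-\beta\|z\|^2-\chi^\top\Sigma\chi+2\chi^\top Gd\le-\alpha U-\beta\|z\|^2+\|d\|^2\le-(1-\beta)U+\frac{c'^2}{1-\beta}.$$
Hence $\limsup U\le c'^2/(1-\beta)^2$. Finally, $\|z\|^2\le\Lambda U$, and $\Lambda\to\max\{1,\mu/2\}$ as $\epsilon\to0$. ∎

For $\mu\le2$, (20) is attained by $F=-I$ with $Gd$ aligned with $z$. For integer $\mu>2$, the case $\ell=0$ shows that no factor valid for all $\beta$ can be smaller than $\varphi(\mu)$. Since $\sqrt{\mu/2}<\sqrt2\,\varphi(\mu)$, the factor in (20) is within $\sqrt2$ of the best such constant.

Taking $G=I$, the theorem applies to any error system $\dot z=(F+\Delta_t)z+d_t$ with $\|\Delta_t\|\le\ell<1/\tau$ and $\|d_t\|\le c$.

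Two further extensions suggest themselves. One is to require only a common Lyapunov function for a time-varying matrix. The other is to use the smaller radius $\|PG\|/\sigma_{\min}(Q)$, outside which $z^\top Pz$ already decreases. Theorem 1 extends in neither direction.

**Proposition 1** (Limits of the result).

1. *Allow $F$ in (4) to depend on time, with $P$ and $Q$ constant. For each prescribed value of $\kappa(P)$, the ultimate bound can be arbitrarily close to $\sqrt{\kappa(P)}\,\tau\|G\|$, even when $N=2$ and $q=1$.*
2. *For time-invariant systems with $N$ states, the supremum of $\gamma(F,G)\,\sigma_{\min}(Q)/\|PG\|$ equals $N$, even when $q=1$.*

The proof is given in Appendix B.

## 5. Numerical examples

The first example shows the improvement over the standard bound, and the second is an explicit counterexample to (3). All values follow from the displayed formulas, without simulation.

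### 5.1. An observer with one output

The first-order example of Hu et al. (2018) has a double observer pole at $-\omega_o$. With $Q=I$,
$$\tilde A=\begin{bmatrix}-2\omega_o&1\\-\omega_o^2&0\end{bmatrix},\qquad P=\begin{bmatrix}\dfrac{1+\omega_o^2}{2\omega_o}&-1\\[6pt]-1&\dfrac{1+5\omega_o^2}{2\omega_o^3}\end{bmatrix}.$$
At their value $\omega_o=4.5$, the eigenvalues of $P$ are approximately $2.806$ and $0.116$. The standard argument multiplies $c_{\dot w}+c_v\|L\Pi\|$ by $13.8$, whereas Theorem 2 multiplies it by $2.81$. As $\omega_o\to\infty$, we have $\det P\to1/4$ and $\sigma_{\max}(P)\sim\omega_o/2$. The improvement $\sqrt{\kappa(P)}$ is therefore asymptotic to the observer bandwidth $\omega_o$.

### 5.2. An observer with three outputs

In (18), take $l=3$, $\rho=1$, $\varepsilon=0.1$, $\omega=100$ and $M=10^6$. Then $\sigma_{\min}(\Theta)=1$ and $\|H\|\le1001$. With $\Phi$ as in Appendix A, inequality (21) gives
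$$\|e^{F_Mt}-\Phi(t)\|\le0.0021\,e^{-t}+\sqrt2\,e^{-Mt}.$$
Lemma 2 gives $\tau_\infty\le1.3634$. The triangle inequalities in $L^1$ and $L^2$ then yield
$$\gamma(F_M,G_0)\ge\sqrt2-0.0021-\sqrt2/M>1.412,$$
$$\tau_M\le\Big(\sqrt{1.3634}+0.0021+\sqrt{2/M}\Big)^2<1.372.$$
Thus the corresponding ESO for (17) violates (3) by a factor greater than $1.029$. The worst case for three outputs is $\varphi(3)\approx1.061$. It rises to $5/4$ for five outputs and to $5/3$ for ten.

## 6. Conclusions

This work determined the exact factor by which the ultimate bound of a linear time-invariant system can exceed the Lyapunov radius $\tau\|G\|$. The factor depends only on the numbers of states and disturbance channels. For the ESO, the bound of Hu et al. (2018) is asymptotically correct with at most two outputs, and requires the factor $l/(2\sqrt{l-1})$ with $l\ge3$ outputs.

The transient bound is sharp only up to a factor $3.2$. For $\mu>2$, the constant for state-dependent perturbations is sharp only up to a factor $\sqrt2$. Their exact values, and a sampled-data version of Theorem 1, remain to be found.

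## Appendix A. Proof of Lemma 2

System (12) is block triangular in $(\eta,z_2)$ with Hurwitz diagonal blocks, so $F_M$ is Hurwitz. Let $\sigma=\sigma_{\min}(\Theta)$ and $M\sigma>1$. For $\|z(0)\|=1$,
$$\|\eta(t)\|\le\sqrt{1+\rho}\,e^{-M\sigma t},\qquad\|z_2(t)-e^{F_0t}z_2(0)\|\le\frac{\sqrt{1+\rho}\,\|H\|}{M\sigma-1}\,e^{-t}.$$
The second inequality follows from variation of constants and $\|e^{F_0t}\|=e^{-t}$. Define
$$\Phi(t)=\begin{bmatrix}T\\I\end{bmatrix}e^{F_0t}\,[\,0\ \ I\,].$$
Since $z=(Tz_2+\eta,\ z_2)$,
$$\|e^{F_Mt}-\Phi(t)\|\le\frac{(1+\rho)\|H\|}{M\sigma-1}\,e^{-t}+\sqrt{1+\rho}\,e^{-M\sigma t}.\tag{21}$$
The right side tends to zero in $L^1(0,\infty)$, in $L^2(0,\infty)$, and uniformly on compact subsets of $(0,\infty)$.

The matrix $e^te^{F_0t}$ is orthogonal, so $\|\Phi(t)\|=\sqrt{1+\rho}\,e^{-t}$. This proves part 3.

Choose a unit vector $a$ with $\|[\,T^\top\ \ I\,]a\|=\sqrt{1+\rho}$. Then $\|G_0^\top\Phi(t)^\top a\|=\sqrt{1+\rho}\,e^{-t}$. Part 2 follows from (5) and (21).

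For part 1, note that
$$\tau_M=2\max_{\|b\|=1}\int_0^\infty\|e^{F_Mt}b\|^2dt.$$
By (21), this tends to
$$\tau_\infty=\Big\|I+2\int_0^\infty e^{-2t}e^{-\omega Jt}\,T^\top T\,e^{\omega Jt}dt\Big\|,$$
which is at least $1$ and at most $1+\varepsilon^2+\rho\|Z\|$, where
$$Z=2\int_0^\infty e^{-2t}e^{-\omega Jt}a_0a_0^\top e^{\omega Jt}dt.$$
The eigenvalues of $J$ are $\mathrm i\,n_j$, with distinct integers $n_j$. In an orthonormal complex eigenbasis of $J$, every coordinate of $a_0$ has modulus $q^{-1/2}$. In this basis,
$$|Z_{ij}|=\frac2{q\,|2+\mathrm i\,\omega(n_i-n_j)|}.$$
The diagonal entries are $1/q$, and the others have modulus at most $2/(q\omega)$. Since $Z$ is Hermitian, Gershgorin's theorem gives $\|Z\|\le1/q+2/\omega$. ∎

## Appendix B. Proof of Proposition 1

*Part 1.* For $\kappa\ge1$, take $P=\operatorname{diag}(1,1/\kappa)$, $G=(1,0)^\top$, $d\equiv1$ and
$$F(t)=P^{-1}\left(\omega(t)\begin{bmatrix}0&1\\-1&0\end{bmatrix}-I\right).$$
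Then $F(t)^\top P+PF(t)=-2I$ for all $t$, and $\tau\|G\|=1$. While $\omega(t)=0$, the state converges to $(1,0)$.

Now set $\omega(t)=\omega$ for a time $\pi/(2\omega\sqrt\kappa)$. In the time variable $\omega t$, the system is an $O(1/\omega)$ perturbation of $z_1'=z_2$, $z_2'=-\kappa z_1$. It therefore carries $(1,0)$ to $(0,-\sqrt\kappa)+O(1/\omega)$. Alternating these short intervals with sufficiently long rests gives $\limsup\|z\|\ge\sqrt\kappa-O(1/\omega)$.

*Part 2.* The upper bound is an instance of the Hankel singular value estimate cited in Section 1, and has a short direct proof. Rescale $P$ and $G$ so that $\sigma_{\min}(Q)=\|PG\|=1$, and put $S=P^{-1}$. Then
$$F^\top P+PF\preceq-2I,\qquad FS+SF^\top\preceq-2S^2\preceq-2GG^\top.$$
Integrating these inequalities and taking traces gives
$$\int_0^\infty\|e^{Ft}P^{-1/2}\|_F^2\,dt\le\frac N2,\qquad\int_0^\infty\|P^{1/2}e^{Ft}G\|_F^2\,dt\le\frac N2.$$
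By the Cauchy–Schwarz inequality,
$$\gamma\le2\int_0^\infty\big\|(e^{Ft}P^{-1/2})(P^{1/2}e^{Ft}G)\big\|\,dt\le N.$$

For the lower bound, we use the familiar all-pass system with widely separated poles. Let $\nu>1$, $\nu_j=\nu^j$ and $g=(\sqrt{\nu_1},\dots,\sqrt{\nu_N})^\top$. Let $F_1$ be the lower triangular matrix with $F_1+F_1^\top=-2gg^\top$. Its diagonal entries are $-\nu_j$, and the matrix determinant lemma gives
$$1-2g^\top(sI-F_1)^{-1}g=\frac{\det(sI+F_1^\top)}{\det(sI-F_1)}=\prod_j\frac{s-\nu_j}{s+\nu_j}.$$
By partial fractions,
$$h(t):=g^\top e^{F_1t}g=\sum_jc_j\nu_je^{-\nu_jt},\qquad c_j=\prod_{i\ne j}\frac{\nu_j+\nu_i}{\nu_j-\nu_i}.$$
As $\nu\to\infty$, we have $|c_j|\to1$. On the interval $[\nu^{-j-1/2},\nu^{-j+1/2}]$, the integral of $\nu_ie^{-\nu_it}$ tends to $1$ if $i=j$ and to $0$ otherwise. These intervals have disjoint interiors, so $\liminf_{\nu\to\infty}\int_0^\infty|h|\,dt\ge N$.

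For $\epsilon>0$, put $V=gg^\top+\epsilon I$ and
$$F=V^{1/2}(F_1-\epsilon I)V^{-1/2},\qquad G=V^{1/2}g,\qquad P=V^{-1}.$$
Then $F^\top P+PF=-2I$. The vector $a=PG=V^{-1/2}g$ has norm at most $1$, and $a^\top e^{Ft}G=e^{-\epsilon t}h(t)$. By (5),
$$\frac{\gamma(F,G)}{\|PG\|}\ge\int_0^\infty e^{-\epsilon t}|h(t)|\,dt.$$
Letting $\epsilon\to0$ and then $\nu\to\infty$ completes the proof. ∎
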